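# Semidefinite Programming for Max-Cut with Side Information: A Gain Larger Than Every Power of the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the approximation of Max-Cut on arbitrary weighted graphs when each node carries an independent noisy label, which agrees with an optimal cut with probability $(1+\epsilon)/2$. The best known ratio in this model is $\alpha+\widetilde\Omega(\epsilon^4)$, where $\alpha\approx0.878$ is the Goemans–Williamson constant, and the correct exponent of $\epsilon$ has been open. We show that no positive exponent is correct. A single polynomial-time algorithm based on semidefinite programming (SDP) achieves $\alpha+\Omega_c(\epsilon^c)$ for every $c>0$. The same guarantee holds for partially revealed labels, for general node features, and for signed graphs. Without side information, the method achieves $\alpha+n^{-o(1)}$ on graphs with $n$ nodes. The main tool is a geometric theorem: the neighbors of a typical node have a substantial component in a subspace of very small dimension.

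## I. Introduction

Max-Cut asks for a division of a graph into two parts that separates as much edge weight as possible. Its signed version, Max-2-Lin, is the problem of forming two clusters from pairwise "same" and "different" judgments. Hyperplane rounding of an SDP approximates both problems within $\alpha\approx0.878$ [1]. No larger constant is achievable under the Unique Games Conjecture [2], [3], and a recent preprint reports NP-hardness at the same threshold [4].

Lower-order improvements are known under structural assumptions. Feige, Karpinski and Langberg improved the ratio on graphs of maximum degree $d$ by moving nodes that lie near the hyperplane [5]. Hsieh and Kothari showed that this gains $\Omega(1/(d^2\log d))$ [6]. Improvements are also available when the SDP solution has small dimension [7], [8].

In learning applications, the graph is often accompanied by weak predictions of the node labels, called *side information* or *advice*. Cohen-Addad, d'Orsi, Gupta, Lee and Panigrahi obtained the ratio $\alpha+\widetilde\Omega(\epsilon^4)$ from noisy labels of bias $\epsilon$ [9]. They also obtained $0.858+\Omega(\epsilon)$ when an $\epsilon$ fraction of the labels is revealed. Ghoshal, Makarychev and Makarychev found nearly optimal cuts in unweighted graphs whose average degree is much larger than $\epsilon^{-2}$ [10]. Aamand et al. reached $\alpha+\widetilde\Omega(\epsilon^2)$ in a more informative model, where every edge supplies fresh predictions for its endpoints [11]. Streaming versions are studied in [12].

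The noisy-label guarantees for general graphs come from a degree threshold. Predictions are used when degrees exceed roughly $\epsilon^{-2}$, and the bounded-degree algorithm is used otherwise. This approach is limited to a power of $\epsilon$, because sparsification transfers hardness to degree $d$ with a loss that is polynomially small in $d$ [13].

This paper proves that the gain over $\alpha$ is at least $\epsilon^{o(1)}$. The side information is used to find a degree-four sum-of-squares solution whose covariance has little mass on large eigenvalues. We then show that local moves improve the hyperplane rounding of every such solution, whatever the degrees of the graph. Our side information is mutually independent across nodes, as in [10], whereas [9] requires only pairwise independence.

Several ingredients have precedents. The local moves follow [5], and the use of the arcsine series follows [6]. Preparing a solution by removing correlations is the strategy of [14], [15], where it is done by conditioning at higher levels of the hierarchy. Our geometric theorem combines an energy increment in the style of [16] with a path count reminiscent of [17]. Its conclusion resembles the structure theory of interpretable Hilbert spaces [18], although no result of that theory is used.

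*Notation:* $\mathbf I$ is the identity, $\preceq$ is the positive semidefinite order, and $P_L$ is the orthogonal projection onto a subspace $L$. Tensors carry the Euclidean norm. We write $t_+=\max(t,0)$ and set $\operatorname{sgn}(0)=1$.

## II. System Model

### A. Max-Cut and Max-2-Lin

An instance is a graph on $n$ nodes with positive rational edge weights and no loops or isolated nodes. Each edge $e$ has a sign $s_e\in\{\pm1\}$. Max-Cut is the case where all signs equal $-1$.

Each edge gives two arcs, $e=(u,v)$ and its reverse $\bar e=(v,u)$. A random arc is obtained by drawing an edge in proportion to its weight and orienting it uniformly. Both endpoints then have the same distribution $\mu$. The value of $z\in\{\pm1\}^n$ is
$$\operatorname{val}(z)=\mathbb P(z_uz_v=s_e).$$
We fix an optimal assignment $x^*$, of value $\mathrm{OPT}\ge1/2$. In each model below, the observations $y_u$ are mutually independent.

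### B. Side Information: Noisy Labels

The observation $y_u$ equals $x_u^*$ with probability $(1+\epsilon)/2$, and equals $-x_u^*$ otherwise. We call $\epsilon\in(0,1]$ the *bias*.

### C. Side Information: Partially Revealed Labels

The observation $y_u$ equals $x_u^*$ with probability $\epsilon$, and is erased otherwise.

### D. Side Information: General Features

The observation $y_u$ takes values in a finite alphabet. It has law $P_+$ if $x_u^*=1$ and law $P_-$ otherwise. The two laws are known, and $\epsilon$ denotes their total variation distance.

## III. Approximation via SDP

This section states the results. The proofs appear in the appendices.

### A. Neighborhoods of Small Dimension

Suppose that adjacent nodes carry unit vectors with inner product $\rho$. Projecting a neighbor's vector onto the line spanned by a node's own vector retains squared length $\rho^2$. The first theorem says that a subspace of modest dimension retains almost $|\rho|$ on average.

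**Theorem 1.** *For every $\eta\in(0,1)$ and every integer $r\ge1$ there is a constant $D_0(\eta,r)$ with the following property. Let $K\ge1$, and let the nodes of a weighted graph carry Euclidean vectors $\xi_u$ satisfying*
$$\|\xi_u\|\le1,\qquad \sum_u\langle f,\xi_u\rangle^2\le K\|f\|^2\quad\text{for all }f.\tag{1}$$
*Then there are subspaces $L_u$ of dimension at most $D_0K^{1/r}$ such that, for a random arc $(u,v)$,*
$$\mathbb E\|P_{L_u}\xi_v\|^2\ge\mathbb E|\langle\xi_u,\xi_v\rangle|-4\eta .$$

*Proof.* See Appendix A.

### B. The Relaxation and Its Rounding

An *SDP solution* is a degree-four pseudo-expectation. This is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most four in $x_1,\dots,x_n$ such that
$$\widetilde{\mathbb E}1=1,\qquad \widetilde{\mathbb E}[x_u^2f]=\widetilde{\mathbb E}f,\qquad \widetilde{\mathbb E}f^2\ge0\qquad(\deg f\le2).$$
These conditions define an SDP of polynomial size, and evaluation at $x^*$ is feasible. Positivity gives the Cauchy–Schwarz inequality for polynomials of degree at most two. Hence every monomial has pseudo-expectation in $[-1,1]$.

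Affine polynomials, modulo those of norm zero, form a Euclidean space $H$ with $\langle f,f'\rangle=\widetilde{\mathbb E}[ff']$. Each $x_u$ is a unit vector in $H$. Define
$$\rho_e=s_e\langle x_u,x_v\rangle,\qquad \operatorname{val}(\widetilde{\mathbb E})=\mathbb E\,\frac{1+\rho_e}{2},$$
$$m_u=\widetilde{\mathbb E}x_u,\qquad C_{uv}=\langle x_u,x_v\rangle-m_um_v .$$
The solution is called *$K$-local* if
$$\sum_u\mu_u\big[C^2(C+K\mathbf I)^{-1}\big]_{uu}\le10^{-7}.\tag{2}$$
The left side is the variance that linear regression would explain from observations of all labels with independent noise of variance $K$.

An edge is *critical* if $\rho_e\in[0.688,0.690]$. The rounding procedure is as follows.

1. Draw a standard Gaussian $g\in H$. Set $g_u=\langle g,x_u\rangle$ and $\chi_u=\operatorname{sgn}g_u$.
2. Mark each node at which $\chi$ violates more than half of the incident critical weight.
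3. For each threshold $\beta\ge0$, form an assignment from $\chi$ by flipping all marked nodes with $|g_u|\le\beta$. Return the best of these at most $n+1$ assignments.

**Theorem 2.** *For every $c>0$ there is $\kappa_c>0$ such that the following holds for all $K\ge1$. If $\widetilde{\mathbb E}$ is $K$-local and has value at least $1/3$, then the rounded assignment $\hat x$ satisfies*
$$\mathbb E\operatorname{val}(\hat x)\ge\alpha\operatorname{val}(\widetilde{\mathbb E})+\kappa_cK^{-c}.$$

*Proof.* See Appendix B.

**Remark 1.** Every solution is $10^7n$-local, because $[C^2(C+K\mathbf I)^{-1}]_{uu}\le[C^2]_{uu}/K\le n/K$. Rounding an optimal SDP solution therefore achieves the ratio $\alpha+\Omega_c(n^{-c})$ for every $c>0$, without side information. By comparison, [6] with $d=n$ gives $\alpha+\widetilde\Omega(n^{-2})$.

### C. Max-2-Lin with Noisy Labels

**Theorem 3.** *There is a randomized polynomial-time algorithm, which does not need to know $\epsilon$, with the following guarantee. For every $c>0$ there is $\kappa'_c>0$ such that, on every instance with noisy labels of any bias $\epsilon\in(0,1]$,*
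$$\mathbb E\operatorname{val}(\hat x)\ge(\alpha+\kappa'_c\epsilon^c)\,\mathrm{OPT}.$$
*The bound on the running time depends on neither $c$ nor $\epsilon$.*

*Proof.* See Appendix C.

**Remark 2.** The gain of such an algorithm cannot stay bounded away from zero as $\epsilon\to0$, unless $\alpha$ can be beaten by a constant without side information. Indeed, labels of bias $n^{-2}$ are within total variation distance $1/n$ of uniformly random labels.

### D. Max-2-Lin with Partially Revealed Labels or General Features

**Theorem 4.** *The approximation guarantee of Theorem 3 also holds, in polynomial time, with partially revealed labels and with general features.*

*Proof.* See Appendix D.

## IV. Conclusion

Independent side information of bias $\epsilon$ improves the Goemans–Williamson ratio by at least $\epsilon^{o(1)}$ on every weighted graph. The optimal gain is therefore not a power of $\epsilon$. The result is asymptotic, and the constants in Theorem 1 grow very quickly with $r$. It remains open whether the gain is as large as $1/\operatorname{polylog}(1/\epsilon)$, and whether Theorem 3 holds under pairwise independence.

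## Appendix A: Proof of Theorem 1

The proof follows a random walk on a suitably refined graph. If neighbors typically had large components outside a small subspace, the final vector of the walk would correlate with many of these components. A union bound shows that this is unlikely.

We first fix the constants. By the Stone–Weierstrass theorem, the polynomials divisible by any given power of $t$ approximate $|t|$ uniformly on $[-1,1]$. On this interval, $2|t|-t^2\ge|t|$. We can therefore choose $N=\lceil(r+2)/\eta\rceil$ polynomials $\varphi_1,\dots,\varphi_N$, with pairwise disjoint sets of exponents, such that
$$2\varphi_i(t)-\varphi_i(t)^2\ge|t|-\eta\qquad(|t|\le1).\tag{3}$$
Let the integer $k$ exceed all their degrees. Let $\Gamma\ge1$ bound the sum of the absolute coefficients of each polynomial. Put
$$\sigma=\frac{\eta^2}{2\Gamma^2},\qquad\gamma=\frac{\sigma}{k^2},\qquad\theta=\sigma^2\Big(\frac{k2^kK}{\sigma^2}\Big)^{-1/r}.$$
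Only $\theta$ depends on $K$.

Consider vector-valued functions of an arc, with inner product $\langle f,f'\rangle_2=\mathbb E\langle f(e),f'(e)\rangle$. The reversal $(Jf)(e)=f(\bar e)$ is a self-adjoint isometry.

Call a partition of the arcs *admissible* if the tail $u$ and the sign $\operatorname{sgn}\langle\xi_u,\xi_v\rangle$ are constant on each class. Let $\Pi$ denote conditional expectation given the class, and define
$$b_0(u,v)=\xi_u,\qquad b_{j+1}=\Pi Jb_j .$$
Each $b_j$ is constant on classes and has pointwise norm at most one. For a class $a$, let
$$\gamma_j(a)=\max_{\|f\|\le1}\mathbb E\Big[\big|\langle(Jb_j)(e)-b_{j+1}(e),f\rangle\big|\;\Big|\;e\in a\Big].$$

**Lemma 1.** *There is an admissible partition with at most $B=B(k,\gamma)$ classes per tail such that $\mathbb E\gamma_j(a)\le\gamma$ for $0\le j<k$, where $a$ is the class of a random arc.*

*Proof.* Start with the coarsest admissible partition. Define weights, in decreasing order of $i=k-1,\dots,0$, by
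$$W_i=\sum_{i<j<k}\omega_j,\qquad\omega_i=1+2kW_i^2/\gamma^2 .$$
Consider the potential $\Phi=\sum_{j<k}\omega_j\|b_{j+1}\|_2^2$.

Suppose that the conclusion fails at an index $j_0$. Let $f_a$ attain $\gamma_{j_0}(a)$, and split each class $a$ according to the sign of $\langle Jb_{j_0}-b_{j_0+1},f_a\rangle$. Primes will refer to the refined partition. Set
$$d_j=\|(\Pi'-\Pi)Jb_j\|_2 .$$
The function equal to $f_a$ times the above sign is constant on the new classes and has norm at most one. Testing against it gives $d_{j_0}>\gamma$.

The identity $b'_{j+1}-b_{j+1}=\Pi'J(b'_j-b_j)+(\Pi'-\Pi)Jb_j$ gives $\|b'_j-b_j\|_2\le\sum_{i<j}d_i$. Hence
$$\|b'_{j+1}\|_2^2\ge\|\Pi'Jb_j\|_2^2-2\|b'_j-b_j\|_2\ge\|b_{j+1}\|_2^2+d_j^2-2\sum_{i<j}d_i .$$
Summing with the weights and completing the square,
$$\Phi'-\Phi\ge\sum_{i<k}(\omega_id_i^2-2W_id_i)\ge\sum_{i<k}\Big(d_i^2-\frac{\gamma^2}{2k}\Big)\ge\frac{\gamma^2}{2}.$$
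Since $0\le\Phi\le\sum_j\omega_j$, the number of refinements is bounded in terms of $k$ and $\gamma$. Each refinement at most doubles the number of classes at a tail. ∎

Fix this partition. For each class $a$, the operator
$$\sum_{j<k}\mathbb E\big[(Jb_j)(e)\otimes(Jb_j)(e)\mid e\in a\big]$$
has trace at most $k$. Let $P_a$ project onto its eigenspaces with eigenvalue above $\theta$. Let $L_u$ be the sum of the ranges of $P_a$ over the classes with tail $u$. Then
$$\dim L_u\le Bk/\theta=D_0K^{1/r},$$
where $D_0$ depends only on $\eta$ and $r$.

**Lemma 2.** *For a random arc $e$ with class $a$,*
$$\sum_{j<k}\mathbb P\big(\|(\mathbf I-P_a)(Jb_j)(e)\|^2\ge2\sigma\big)\le r+2 .$$

*Proof.* Let $a_0$ be the class of a random arc. For $i=1,\dots,k$, draw $e_i$ from the arc distribution conditioned on $a_{i-1}$, and let $a_i$ be the class of $\bar e_i$. Reversal preserves the arc distribution, so each $e_i$ is distributed as a random arc. Put
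$$Z_i=b_{k-i}(a_i),\qquad p_i=(\mathbf I-P_{a_{i-1}})Z_i .$$
Since $Z_i=(Jb_{k-i})(e_i)$, the sum in the lemma equals $\sum_{i=1}^k\mathbb P(\|p_i\|^2\ge2\sigma)$. Moreover, $Z_k=\xi_w$, where $w$ is the head of $e_k$.

For $l>i$, the vector $p_i$ is determined before step $l$ and has norm at most one. Lemma 1 therefore gives $\mathbb E|\langle p_i,Z_l-Z_{l-1}\rangle|\le\gamma$. As $\langle p_i,Z_i\rangle=\|p_i\|^2$, it follows that
$$\mathbb E\big|\langle p_i,\xi_w\rangle-\|p_i\|^2\big|\le k\gamma .$$
Markov's inequality and $k^2\gamma/\sigma=1$ now yield
$$\sum_{i=1}^k\mathbb P(\|p_i\|^2\ge2\sigma)\le1+\mathbb E\,\#\{i:|\langle p_i,\xi_w\rangle|\ge\sigma\}.\tag{4}$$

Let $\mathcal B$ be the event that some node $w'$ satisfies $|\langle p_i,\xi_{w'}\rangle|\ge\sigma$ for at least $r+1$ indices. Fix indices $i_0<\dots<i_r$ and condition on the walk through step $i_0$. By (1), at most $K/\sigma^2$ nodes pass the test at $i_0$. For each such node and each later step $i$, the definition of $P_a$ gives
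$$\mathbb E\big[\langle p_i,\xi_{w'}\rangle^2\mid a_0,e_1,\dots,e_{i-1}\big]\le\theta .$$
The node thus passes the other $r$ tests with probability at most $(\theta/\sigma^2)^r$. By the union bound,
$$\mathbb P(\mathcal B)\le2^k\,\frac K{\sigma^2}\Big(\frac\theta{\sigma^2}\Big)^r=\frac1k .$$
The expectation in (4) is at most $r+k\,\mathbb P(\mathcal B)\le r+1$. ∎

The exponent sets of $\varphi_1,\dots,\varphi_N$ are disjoint. Hence, for one of these polynomials, denoted $\varphi$, the probabilities in Lemma 2 sum to at most $\eta$ over its exponents.

Let $A=\Pi J\Pi$, which is a self-adjoint contraction with $A^jb_0=b_j$, and put $\psi=J\varphi(A)b_0$. With probability at least $1-\eta$,
$$\|(\mathbf I-P_a)\psi(e)\|\le\Gamma\sqrt{2\sigma}=\eta .$$
On this event,
$$\|P_a\xi_v\|^2\ge2\langle P_a\psi(e),\xi_v\rangle-\|P_a\psi(e)\|^2\ge2\langle\psi(e),\xi_v\rangle-\|\psi(e)\|^2-2\eta .$$
On the complement, we use $2\langle\psi(e),\xi_v\rangle-\|\psi(e)\|^2\le\|\xi_v\|^2\le1$. Since $\xi_v=(Jb_0)(e)$, taking expectations and applying (3) gives
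$$\mathbb E\|P_{L_u}\xi_v\|^2\ge\langle b_0,(2\varphi-\varphi^2)(A)\,b_0\rangle_2-3\eta\ge\langle b_0,|A|\,b_0\rangle_2-4\eta .$$

Finally, let $S$ denote multiplication by $\operatorname{sgn}\langle\xi_u,\xi_v\rangle$. It commutes with $\Pi$ and $J$, so $SA\preceq|A|$. Therefore
$$\langle b_0,|A|\,b_0\rangle_2\ge\langle b_0,SAb_0\rangle_2=\mathbb E|\langle\xi_u,\xi_v\rangle|,$$
which proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Fix an integer $r\ge8/c$, and set
$$D=D_0\big(\tfrac1{4000},r\big)K^{1/r}+2,\qquad\lambda=\frac1{200D},\qquad\beta=\frac{\lambda^4}{140000}.$$
It suffices to prove a gain of $\Omega(\beta^2)$, because $\beta^2=\Omega_c(K^{-c})$.

We first isolate the critical edges. The assignment $\chi$ satisfies $e$ with probability $G(\rho_e)$, where $G(t)=\arccos(-t)/\pi$. The function $2G(t)/(1+t)$ is continuous on $(-1,1]$ and diverges at $-1$. Its minimum $\alpha$ is attained only at $t\approx0.6892$ [1]. Consequently, there is an absolute constant $c_1\in(0,1)$ such that
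$$G(t)-\alpha\frac{1+t}2\ge c_1G(t)\qquad\text{for }t\notin[0.688,0.690].$$
Let $q$ be the expected contribution of the noncritical edges to $\operatorname{val}(\chi)$. Then
$$\mathbb E\operatorname{val}(\chi)\ge\alpha\operatorname{val}(\widetilde{\mathbb E})+c_1q.\tag{5}$$
If $q\ge\beta^2/16$, threshold zero gives the theorem. Assume instead that $q<\beta^2/16$. Since $\mathbb E\operatorname{val}(\chi)\ge\alpha/3>1/4$, the critical edges carry at least $1/8$ of the total weight.

In the next three lemmas, arcs are drawn from the critical subgraph, and a random node is the tail of such an arc. Define
$$h_e=s_ex_v-\rho_ex_u,\qquad\Sigma_u=\mathbb E[h_e\otimes h_e\mid u].$$
Here $h_e\perp x_u$ and $\|h_e\|^2=1-\rho_e^2$. Let $Q_u$ project onto the eigenspaces of $\Sigma_u$ with eigenvalue above $\lambda$, and put $\ell_e=Q_uh_e$.

**Lemma 3.** $\mathbb E\|\ell_e\|^2\ge0.2$.

*Proof.* Decompose $x_u=m_u+\xi_u+\nu_u$, where
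$$\xi_u=\sum_w\big[K(C+K\mathbf I)^{-1}\big]_{uw}(x_w-m_w).$$
The vectors $\xi_u$ are orthogonal to the constant $1$. Their Gram matrix $K^2C(C+K\mathbf I)^{-2}$ is dominated by both $C$ and $K\mathbf I$. Thus (1) holds, and $\|m_u+\xi_u\|\le1$.

The Gram matrix of the vectors $\nu_u$ is $C^3(C+K\mathbf I)^{-2}\preceq C^2(C+K\mathbf I)^{-1}$. Conditioning on critical arcs multiplies probabilities by at most $8$. Hence (2) gives $\mathbb E\|\nu_u\|^2\le8\cdot10^{-7}$, so $\mathbb E\|\nu_u\|\le10^{-3}$.

Apply Theorem 1 to the vectors $\xi_u$ on the critical subgraph, with $\eta=1/4000$. Add $1$ and $x_u$ to each $L_u$, so that $\dim L_u\le D$. Then
$$\begin{aligned}\mathbb E\|P_{L_u}x_v\|^2&\ge\mathbb E\big[m_v^2+\|P_{L_u}\xi_v\|^2-2\|\nu_v\|\big]\\&\ge\mathbb E\big[|m_um_v|+|\langle\xi_u,\xi_v\rangle|\big]-0.003\\&\ge\mathbb E\rho_e-0.005 .\end{aligned}$$
The last step uses $\rho_e\le|m_um_v|+|\langle\xi_u,\xi_v\rangle|+\|\nu_u\|+\|\nu_v\|$.

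Since $x_u\in L_u$, we have $\|P_{L_u}x_v\|^2=\rho_e^2+\|P_{L_u}h_e\|^2$. Also, $\operatorname{tr}(P_{L_u}\Sigma_u)\le\operatorname{tr}(Q_u\Sigma_u)+D\lambda$. It follows that
$$\mathbb E\|\ell_e\|^2\ge\mathbb E[\rho_e-\rho_e^2]-0.01\ge0.2139-0.01>0.2 .\qquad∎$$

The degree-four constraints now force an asymmetry in the directions of the neighbors. Write
$$\hat h_e=h_e/\|h_e\|,\qquad\Theta_u=\mathbb E[\hat h_e^{\otimes3}\mid u].$$

**Lemma 4.** $\mathbb E\|\Theta_u\|\ge\lambda^2/27$.

*Proof.* For affine polynomials $f,f',f''$, the Cauchy–Schwarz inequality gives
$$\big(\widetilde{\mathbb E}[x_uff'f'']\big)^2\le\|f\|^2\,\widetilde{\mathbb E}[(f'f'')^2].\tag{6}$$
In particular, the trilinear form
$$\Lambda_u(f,f',f'')=-\widetilde{\mathbb E}\big[x_u\,f\,(Q_uf')\,(Q_uf'')\big]$$
is well defined on $H$.

We first bound its norm. Let $f_1,\dots,f_d$ be an orthonormal eigenbasis of $\Sigma_u$ on the range of $Q_u$, with eigenvalues $\lambda_i>\lambda$. Then $d\le1/\lambda$, and
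$$f_i=\lambda_i^{-1}\,\mathbb E[\langle f_i,h_e\rangle h_e\mid u].$$
The absolute coefficients of $h_e$ sum to at most $2$, and $\mathbb E[|\langle f_i,h_e\rangle|\mid u]\le\sqrt{\lambda_i}$. Thus $f_i$ is represented by a linear polynomial whose absolute coefficients sum to at most $2/\sqrt\lambda$. This gives $\widetilde{\mathbb E}[f_i^2f_j^2]\le16/\lambda^2$. By (6),
$$\|\Lambda_u\|^2\le\sum_{i,j\le d}\widetilde{\mathbb E}[f_i^2f_j^2]\le16\lambda^{-4}.\tag{7}$$

Next, both $h_e$ and $\ell_e$ are orthogonal to $x_u$, and $\langle h_e,\ell_e\rangle=\|\ell_e\|^2$. Positivity of $\widetilde{\mathbb E}$ gives
$$\begin{aligned}0&\le\tfrac12\widetilde{\mathbb E}\big[(x_u-s_ex_v)^2(\ell_e+\tfrac12x_u)^2\big]\\&=\widetilde{\mathbb E}\big[(1-\rho_e-x_uh_e)(\ell_e^2+x_u\ell_e+\tfrac14)\big]\\&=\Lambda_u(h_e,h_e,h_e)-\rho_e\|\ell_e\|^2+\tfrac14(1-\rho_e).\end{aligned}$$
On critical arcs, $\|h_e\|^{-3}\in[2.6,2.64]$ and $(1-\rho_e)/4\le0.078$. Multiply by $\|h_e\|^{-3}$, average, and apply Lemma 3:
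$$\mathbb E\langle\Lambda_u,\Theta_u\rangle\ge2.6\cdot0.688\cdot0.2-2.64\cdot0.078>0.15 .$$
Together with (7), this gives $\mathbb E\|\Theta_u\|\ge0.15\lambda^2/4\ge\lambda^2/27$. ∎

**Lemma 5.** *The flips at threshold $\beta$ increase the expected value on the critical subgraph, with its weights normalized, by at least $\beta^2$.*

*Proof.* For fixed $g$, define the following averages over the critical arcs leaving $u$:
$$F_u=\mathbb E[s_e\chi_v\mid u],\quad F_u^0=\mathbb E[\operatorname{sgn}\langle g,h_e\rangle\mid u],\quad U_u=2\,\mathbb P(|\langle g,h_e\rangle|\le\beta\mid u).$$
The flipped set is $\mathcal S=\{u:|g_u|\le\beta,\ \chi_uF_u<0\}$. An edge changes status precisely when one endpoint is flipped and the other is not. The increase in value is therefore at least
$$2\,\mathbb E_u\big[\mathbf 1_{\{|g_u|\le\beta\}}(-\chi_uF_u)_+\big]-2\,\mathbb P_e(u,v\in\mathcal S).\tag{8}$$

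On a critical edge, the density of $(g_u,g_v)$ is at most $1/(2\pi\sqrt{1-\rho_e^2})\le1/4$. The last probability in (8) thus has expectation at most $\beta^2$.

We have $s_eg_v=\rho_eg_u+\langle g,h_e\rangle$. Hence $|F_u-F_u^0|\le U_u$ whenever $|g_u|\le\beta$. The pair $(F_u^0,U_u)$ is independent of $g_u$, and the Gaussian density bound gives $\mathbb E_gU_u\le3\beta$. By the symmetry of $g_u$,
$$\mathbb E_g\big[\mathbf 1_{\{|g_u|\le\beta\}}(-\chi_uF_u)_+\big]\ge\mathbb P(|g_u|\le\beta)\Big(\tfrac12\mathbb E_g|F_u^0|-3\beta\Big).\tag{9}$$

Let $e,e'$ be independent critical arcs leaving $u$. Since $|F_u^0|\le1$,
$$\mathbb E_g|F_u^0|\ge\mathbb E_g(F_u^0)^2=\frac2\pi\,\mathbb E\arcsin\langle\hat h_e,\hat h_{e'}\rangle\ge\frac{\|\Theta_u\|^2}{3\pi}.$$
The last inequality keeps only the cubic term of the arcsine series. The other terms are nonnegative, because the coefficients are nonnegative and $\mathbb E\langle\hat h_e,\hat h_{e'}\rangle^j=\|\mathbb E[\hat h_e^{\otimes j}\mid u]\|^2$.

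By Lemma 4 and Jensen's inequality, $\mathbb E_u\mathbb E_g|F_u^0|\ge\lambda^4/7000=20\beta$. The probability $\mathbb P(|g_u|\le\beta)$ does not depend on $u$ and is at least $\beta/2$. By (9), the expectation of (8) is at least $7\beta^2-2\beta^2\ge\beta^2$. ∎

We return to the whole graph and discard the contribution of all noncritical edges. By (5) and Lemma 5, the assignment at threshold $\beta$ has expected value at least
$$\mathbb E\operatorname{val}(\chi)-q+\frac{\beta^2}8\ge\alpha\operatorname{val}(\widetilde{\mathbb E})+\frac{\beta^2}{16}.$$
This proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

We use the noisy labels to find an $O(\epsilon^{-2})$-local solution whose value is almost $\mathrm{OPT}$. Assume for now that $\epsilon$ is known, and put
$$T=10^8,\qquad K=4T^5/\epsilon^2 .$$
The first lemma is the standard simulation by randomized response; see [19].

**Lemma 6.** *From noisy labels of bias $\epsilon$, one can generate $T$ independent vectors of noisy labels $y^{(0)},\dots,y^{(T-1)}$, each of bias $\epsilon/T$.*

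*Proof.* Let $\pi_\pm$ be the law of $T$ independent signs of mean $\pm\epsilon/T$. Convexity gives $T\operatorname{artanh}(\epsilon/T)\le\operatorname{artanh}\epsilon$. Therefore $(1+\epsilon)\pi_\pm\ge(1-\epsilon)\pi_\mp$ pointwise, and
$$\pi'_\pm=\frac{(1+\epsilon)\pi_\pm-(1-\epsilon)\pi_\mp}{2\epsilon}$$
are probability distributions. Draw from $\pi'_{y_u}$ independently at each node $u$. Since $\frac{1+\epsilon}2\pi'_\pm+\frac{1-\epsilon}2\pi'_\mp=\pi_\pm$, the result has law $\pi_{x^*_u}$. ∎

**Lemma 7.** *Given a number $o\le\mathrm{OPT}$, one can compute a $K$-local solution of value at least $o$, with probability at least $1/2$, by solving a constant number of convex programs.*

*Proof.* For a matrix $M$ with rows $M_u$ and a vector $b$, define the regression risk
$$R(\widetilde{\mathbb E};M,b)=\sum_u\mu_u\Big(\widetilde{\mathbb E}\big(x_u-b_u-(Mx)_u\big)^2+K\|M_u\|^2\Big).$$
Let $V(\widetilde{\mathbb E})=\sum_u\mu_uC_{uu}$. The ridge regression formula gives
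$$R^*(\widetilde{\mathbb E}):=\min_{M,b}R(\widetilde{\mathbb E};M,b)=V(\widetilde{\mathbb E})-\sum_u\mu_u\big[C^2(C+K\mathbf I)^{-1}\big]_{uu}.\tag{10}$$
The function $R^*$ is concave and takes values in $[0,1]$.

Let $\mathcal K_0$ be the set of SDP solutions of value at least $o$. Given a nonempty set $\mathcal K_t$, let $\widetilde{\mathbb E}_t$ maximize $R^*$ on it, and call the maximum $R_t$.

The set $\mathcal K_t$ is compact and convex. The risk is affine in $\widetilde{\mathbb E}$, and it is convex and coercive in $(M,b)$. By the minimax theorem [20], a minimizer $(M^{(t)},b^{(t)})$ of the maximum risk over $\mathcal K_t$ satisfies
$$R(\widetilde{\mathbb E};M^{(t)},b^{(t)})\le R_t\qquad\text{for all }\widetilde{\mathbb E}\in\mathcal K_t.\tag{11}$$
For $t<T$, use the labels of Lemma 6 to form $z^{(t)}=(T/\epsilon)M^{(t)}y^{(t)}$. Then add one linear constraint:
$$\mathcal K_{t+1}=\Big\{\widetilde{\mathbb E}\in\mathcal K_t:\ \sum_u\mu_u\,\widetilde{\mathbb E}\big((M^{(t)}x)_u-z^{(t)}_u\big)^2\le T^{-2}\Big\}.\tag{12}$$

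We check that $x^*$ is likely to remain feasible. The matrix $M^{(t)}$ is independent of $y^{(t)}$, and (11) gives $\sum_u\mu_u\|M_u^{(t)}\|^2\le1/K$. Conditionally on the earlier rounds,
$$\mathbb E\sum_u\mu_u\big((M^{(t)}x^*)_u-z_u^{(t)}\big)^2\le\frac{T^2}{K\epsilon^2}=\frac1{4T^3}.$$
By Markov's inequality and a union bound, with probability at least $1/2$ this error is at most $T^{-2}/2$ in all $T$ rounds. On that event, evaluation at $x^*$ belongs to every $\mathcal K_t$.

The numbers $R_0\ge\dots\ge R_T$ lie in $[0,1]$, so $R_t-R_{t+1}\le1/T$ for some $t<T$. The variance of $x_u$ is at most its mean squared distance from the constant $b_u^{(t)}+z_u^{(t)}$. Thus (11), (12) and the triangle inequality give
$$V(\widetilde{\mathbb E}_{t+1})\le\big(\sqrt{R_t}+1/T\big)^2\le R_t+\frac3T\le R_{t+1}+\frac4T .$$
Since $4/T<10^{-7}$, identity (10) shows that $\widetilde{\mathbb E}_{t+1}$ is $K$-local. ∎

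The full algorithm tries every bias $\hat\epsilon\in\{\frac1{2n},\frac2{2n},\dots,1\}$. For each, it sets
$$K=4T^5/\hat\epsilon^2,\qquad\Delta=\kappa_1/(4K),$$
where $\kappa_1\le1/3$ is the constant of Theorem 2 for $c=1$. It runs Lemma 7 for every multiple $o$ of $\Delta$ in $[1/3,1]$, abandoning runs that become infeasible. It rounds all resulting solutions, also rounds an optimal SDP solution, and returns the best assignment. Since $K=O(n^2)$, there are polynomially many runs.

Consider the smallest $\hat\epsilon\ge\epsilon$ on the grid, and a value $o\in[\mathrm{OPT}-2\Delta,\mathrm{OPT}-\Delta]$. The laws of $y$ at biases $\epsilon$ and $\hat\epsilon$ are within total variation distance $n(\hat\epsilon-\epsilon)/2\le1/4$. This run therefore succeeds with probability at least $1/4$.

The Gaussian vectors used in rounding are independent of that event. On success, Theorem 2 gives expected value at least
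$$\alpha(\mathrm{OPT}-2\Delta)+\max\{\kappa_1/K,\ \kappa_cK^{-c}\}\ge\alpha\,\mathrm{OPT}+\tfrac12\kappa_cK^{-c}.$$
On failure, the optimal SDP solution still gives $\alpha\,\mathrm{OPT}$. Using $K\le4T^5/\epsilon^2$ and $\mathrm{OPT}\le1$, we obtain the theorem with
$$\kappa'_c=\tfrac18\kappa_c(4T^5)^{-c}.$$

It remains to account for numerical precision. In the successful run, $x^*$ satisfies the value constraint and each constraint (12) with inverse-polynomial slack. Mixing it slightly with the uniform distribution shows that each $\mathcal K_t$ contains a ball of radius $2^{-\mathrm{poly}}$ in the multilinear moment coordinates. The function $R^*$ is evaluated by linear algebra, and the maximum risk is evaluated by an SDP. The ellipsoid method therefore solves these programs to exponentially small error in polynomial time, and the margin between $4/T$ and $10^{-7}$ absorbs the error. All other runs are stopped at the same time bound. ∎

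## Appendix D: Proof of Theorem 4

For partially revealed labels, replace each erasure by an independent uniform sign. This produces noisy labels of bias $\epsilon$.

For general features, let $\mathcal Y$ be the set of symbols that are more likely under $P_+$ than under $P_-$. Then $P_+(\mathcal Y)-P_-(\mathcal Y)=\epsilon$. Replace each $y_u$ by an independent random sign with conditional mean
$$\mathbf 1_{\{y_u\in\mathcal Y\}}-\tfrac12\big(P_+(\mathcal Y)+P_-(\mathcal Y)\big)\in[-1,1].$$
Its unconditional mean is $\epsilon x_u^*/2$, so these signs are noisy labels of bias $\epsilon/2$. Theorem 3 applies in both cases, with $\kappa'_c$ reduced by at most a factor $2^c$. ∎
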